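# Sharp Bounds on All Zeros of a Real-Rooted Polynomial from One-Sided Data, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** Let \(p\) be a polynomial of degree \(n\) with only real zeros, and let \(\bar x\) lie to the left of them. Laguerre's method moves from \(\bar x\) to

\[
\bar x+\frac{n}{-\beta+\sqrt{(n-1)(n\gamma-\beta^2)}},\qquad \beta=\frac{p'(\bar x)}{p(\bar x)},\quad \gamma=\beta^2-\frac{p''(\bar x)}{p(\bar x)} .
\]

This is the longest step that \(\beta\) and \(\gamma\) guarantee to be safe. Melman and Gragg [15] developed this point of view into a general framework: minimize the smallest zero over all real-rooted polynomials that agree with the data. With one or two constraints, the framework yields the methods of Newton, Ostrowski, and Laguerre, among others. They observed that one would like to use many more constraints, and they left the inner zeros for another study.

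With \(k\) constraints the problem is much harder. It is not convex, the optimal polynomial has zeros of unknown integer multiplicities, and the number of candidate patterns grows exponentially with \(k\).

We solve this problem for any number of constraints and for all zeros at once. We assume that \(p\) is monic, that its zeros lie in a given bounded interval, and that the data are taken strictly to the left of that interval. The data are of one of four kinds: divided differences (which include coefficients and derivatives), shifted moments, values of \(p'/p\), or values of \(p\). Each datum may be exact or merely confined to an interval. We prove the following results.

- If the data are consistent, then for each \(i\) a single admissible polynomial has both the smallest possible \(i\)th zero and the largest possible \((i+1)\)st zero (Theorem 1).
- For consistent rational data, all of these sharp bounds can be computed to within \(\varepsilon\) in time polynomial in \(n\), \(k\), \(\log(1/\varepsilon)\), and the size of the data. For inconsistent data, the algorithm either detects the inconsistency or fits the data to within \(\varepsilon\) (Theorem 2).
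- Among real-rooted polynomials with nonnegative coefficients and degree at most \(n\), one that is nearest to a given polynomial in a weighted maximum norm can be found, up to an error \(\varepsilon\) in the distance, in polynomial time (Theorem 3).
- The position of the data matters. For moments about a point inside the interval, the fitting problem is NP-hard (Theorem 4).

Even for exactly prescribed leading coefficients, the best earlier algorithm we know for finding an extremal polynomial takes time exponential in \(k\) [17].

Section 2 describes the constraints, section 3 proves a comparison principle, section 4 gives the algorithm, and section 5 contains the theorems.

**2. PRELIMINARIES.** We identify \(p(x)=(x-\xi_1)\cdots(x-\xi_n)\) with a point of

\[
\Sigma=\{\xi\in\mathbb R^n: 0\le \xi_1\le\cdots\le\xi_n\le 1\}.
\]

Any other bounded interval reduces to \([0,1]\) by an affine change of variable, which only rescales the quantities listed below. We put \(\xi_0=0\) and \(\xi_{n+1}=1\), and we call \(g_i=\xi_{i+1}-\xi_i\) \((0\le i\le n)\) the *gaps*.

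We constrain \(k\ge1\) different quantities, all of the same one of the following kinds.

1. Divided differences \(p[z_1,\dots,z_m]\), for any set of indices \(m\in\{1,\dots,n\}\). The points \(z_1,\dots,z_n<0\) need not be distinct.
2. Shifted moments \(\sum_i(z-\xi_i)^m\) about one point \(z<0\), for any set of nonzero integers \(m\).
3. Ratios \(p'(z)/p(z)\), at any set of points \(z<0\).
4. Values \(p(z)\), at any set of points \(z<0\).

When all the points coincide, the first kind consists of arbitrary Taylor coefficients. It also covers exact values of \(p\) and its successive derivatives at several points (use the first few \(m\)), together with exact leading coefficients (use the last few \(m\)).

Each quantity is required to lie in a given nonempty compact interval, possibly a single point. The *feasible set* \(F\) consists of all \(\xi\in\Sigma\) that meet these requirements. We say that \(\xi\) is *\(\eta\)-feasible* if \(\xi\in\Sigma\) and each quantity is within \(\eta\) of its interval.

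In statements about running time, the data are rational and time means bit operations. The size \(S\) is the bit length of the data plus \(n+k\), plus the largest \(|m|\) for the second kind. Tolerances may be taken to be powers of two.

For \(I\subseteq\{1,\dots,n\}\), let \(\Delta_I(\xi)\) be the product of the differences \(\xi_{i'}-\xi_i\) over all \(i<i'\) in \(I\). The four kinds of data share a strong form of total positivity.

**Lemma 1 (Positive Minors).** *After reordering and changes of sign, the constrained quantities become functions \(\Phi_1,\dots,\Phi_k\) with the following property. There are \(D,M\ge1\) such that \(|\Phi_l|\le M\) on \([0,1]^n\) and every minor of the Jacobian \((\partial\Phi_l/\partial\xi_i)\) with column set \(I\) has the form*

\[
\Delta_I(\xi)\,R(\xi),\qquad 1/M\le R\le M\ \text{ on }[0,1]^n. \tag{1}
\]

*Here \(R\) is a quotient of two polynomials in \(\xi\) with nonnegative coefficients and degree at most \(D\). For rational data, \(D\) and \(\log M\) are bounded by a fixed polynomial in \(S\).*

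**Proof.** Write \(t=-z>0\) for each point \(z\), let \(P(x)=\prod_i(x+\xi_i)\), and let \(r=|I|\).

For the first kind, take the functions \(P[t_1,\dots,t_m]\) in order of increasing \(m\). They are coefficients of \(P\) in the Newton basis \(N_m(x)=\prod_{s<m}(x-t_s)\). We have

\[
\frac{\partial P}{\partial \xi_i}=\prod_{s\in I\setminus\{i\}}(x+\xi_s)\cdot\prod_{s\notin I}(x+\xi_s)\qquad(i\in I).
\]

The coefficients of the \(r\) first factors in the basis \(N_1,\dots,N_r\) form a matrix with determinant \(\Delta_I\). To see this, pass to the monomial basis and evaluate at the points \(-\xi_i\), \(i\in I\).

Multiplication by \(x+\xi_s\) sends \(N_m\) to \(N_{m+1}+(t_m+\xi_s)N_m\). Hence \(R\) is a minor of a product of \(n-r\) bidiagonal matrices, taken in columns \(1,\dots,r\) and in some rows \(m_1<\dots<m_r\).

By the Cauchy–Binet formula, \(R\) is a sum of products of factors \(t_m+\xi_s\). There is one term for each way of moving \(r\) tokens from \(1,\dots,r\) to \(m_1,\dots,m_r\) in \(n-r\) steps without collisions, where at each step a token stays or advances by one. The sum is nonempty: since \(0\le m_1-1\le\dots\le m_r-r\le n-r\), token \(a\) can advance during the first \(m_a-a\) steps.

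For the second kind, take \(\operatorname{sgn}(m)\sum_i(t+\xi_i)^m\) in order of increasing \(m\). A minor with exponents \(m_1<\dots<m_r\) is the product of \(\Delta_I\), \(\prod_a|m_a|\), \(\prod_{i\in I}(t+\xi_i)^{m_1-1}\), and a nonzero Schur polynomial in the \(t+\xi_i\), \(i\in I\). Schur polynomials have nonnegative integer coefficients.

For the last two kinds, order the points so that \(t_1<\dots<t_k\), and take \(-\sum_i(t_l+\xi_i)^{-1}\) and \(P(t_l)\), respectively. The Jacobian entries are \((t_l+\xi_i)^{-2}\) and \(P(t_l)/(t_l+\xi_i)\). Now apply to each square submatrix the identities of Cauchy and Borchardt [3]:

\[
\det\frac1{t_l+\xi_i}=\frac{\Delta_I\prod_{l<l'}(t_{l'}-t_l)}{\prod_{l,i}(t_l+\xi_i)},\qquad
\det\frac1{(t_l+\xi_i)^2}=\det\frac1{t_l+\xi_i}\cdot\operatorname{per}\frac1{t_l+\xi_i}.
\]

In every case, the numerator and denominator of \(R\) are nonempty sums of at most \(2^{\mathrm{poly}(S)}\) products. Each product has at most \(\mathrm{poly}(S)\) factors, all between \(2^{-\mathrm{poly}(S)}\) and \(2^{\mathrm{poly}(S)}\). This gives the bounds on \(R\), and the bound on \(\Phi_l\) follows in the same way. ∎

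From now on the constraints read \(\Phi_l(\xi)\in J_l\). We enlarge \(M\) so that every \(J_l\subseteq[-M,M]\). The case \(r=1\) of (1) shows that \(|\partial\Phi_l/\partial\xi_i|\le M\).

**3. SIGN CHANGES.** We place the constraints and the gaps in a single row of *cells*, numbered \(-k,\dots,n\) from left to right. Their values are

\[
h_{-l}(\xi)=(-1)^l\Phi_l(\xi)\quad(1\le l\le k),\qquad h_i(\xi)=\xi_{i+1}-\xi_i\quad(0\le i\le n).
\]

**Comparing two polynomials.** Given distinct \(\xi,\zeta\in\Sigma\), put

\[
v_i=\xi_i-\zeta_i,\qquad d=\max_i|v_i|,\qquad w_a=h_a(\xi)-h_a(\zeta),\qquad \kappa(d)=\frac{(d/3)^k}{2kM^2}.
\]

In particular, \(v_0=v_{n+1}=0\). A constraint cell \(a<0\) is *significant* if \(|w_a|\ge\kappa(d)\). A gap cell \(i\ge0\) is *significant* if \(w_i\ne0\) and \(v_iv_{i+1}\le0\).

The next lemma is a nonlinear, quantitative version of the variation-diminishing property of totally positive matrices [8]. Its proof uses the following theorem of Gale and Nikaidô [5]. Let \(G:[0,1]^q\to\mathbb R^q\) be differentiable, and suppose that all principal minors of its Jacobian are positive everywhere. Then the componentwise inequalities \(\lambda\ge\lambda'\) and \(G(\lambda)\le G(\lambda')\) force \(\lambda=\lambda'\).

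**Lemma 2 (Alternation).** *If \(\xi,\zeta\in\Sigma\) are distinct and \(0\le j\le k\), then among the cells \(-j,\dots,n\) there are \(j+2\) significant cells at which \(w\) alternates in sign.*

**Proof.** By symmetry, assume that the first nonzero \(v_i\) is positive. Split \(1,\dots,n\) into consecutive blocks \(B_1,\dots,B_q\) such that \((-1)^{b-1}v_i\ge0\) on \(B_b\) and each block contains a nonzero entry of \(v\).

Take the index just before the first nonzero entry, and the index of the last nonzero entry in each block. These \(q+1\) gap cells are significant, and the signs of \(w\) at them are \(+,-,+,\dots\). We may therefore assume that \(q\le j\).

We claim that for any \(l_1<\dots<l_q\),

\[
\max_{1\le b\le q}\,(-1)^{b-1}\bigl(\Phi_{l_b}(\xi)-\Phi_{l_b}(\zeta)\bigr)\ge\kappa(d). \tag{2}
\]

Granting this, examine \(l=1,\dots,j\) in turn. If \(b\) indices have been rejected so far, accept \(l\) when \((-1)^b(\Phi_l(\xi)-\Phi_l(\zeta))\ge\kappa(d)\), and reject it otherwise. By (2), at most \(q-1\) indices are rejected. If \(l\) is the \(s\)th accepted index, then \(l=s+b\), so the cell \(-l\) is significant and \(w_{-l}\) has sign \((-1)^s\). This extends the alternating sequence to the left by at least \(j-q+1\) cells, as required.

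It remains to prove (2). Let \(e_i=i/(n+1)\). Replacing \(\xi\) and \(\zeta\) by \((1-s)\xi+se\) and \((1-s)\zeta+se\) only rescales \(v\). By letting \(s\to0\), we may thus assume that all gaps of \(\xi\) and \(\zeta\) are positive.

For \(\lambda\in[0,1]^q\), set \(y_i(\lambda)=\zeta_i+\lambda_bv_i\) when \(i\in B_b\). If \(i\) and \(i+1\) lie in different blocks, then \(v_iv_{i+1}\le0\), and so

\[
\max(\xi_i,\zeta_i)<\min(\xi_{i+1},\zeta_{i+1}). \tag{3}
\]

Consequently, all gaps of \(y(\lambda)\) are positive. By (1) and multilinearity, all minors of the matrix

\[
K_{bb'}=\sum_{i\in B_{b'}}|v_i|\,\frac{\partial\Phi_{l_b}}{\partial\xi_i}(y(\lambda))
\]

are positive.

Choose \(i^*\) with \(|v_{i^*}|=d\), and let \(B_{b^*}\) be its block. Take a \(C^1\) function \(\psi\) with \(\psi(0)=0\), \(\psi(1)=1\), \(0\le\psi'\le4\), and \(\psi'=0\) outside \([1/3,2/3]\). Define

\[
G_b(\lambda)=(-1)^{b-1}\Phi_{l_b}(y(\lambda))-\kappa(d)\,\psi(\lambda_{b^*}).
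\]

Consider the principal minor of the Jacobian of \(G\) on an index set \(T\). If \(b^*\notin T\) or \(\psi'(\lambda_{b^*})=0\), it equals \(\det K[T,T]>0\). Otherwise, expansion along column \(b^*\) shows that it is at least

\[
\det K[T,T]-4\kappa(d)\sum_{b\in T}\det K[T\setminus b,\,T\setminus b^*]. \tag{4}
\]

Let \(Z=\sum_I\Delta_I(y)\prod_{i\in I}|v_i|>0\), where \(I\) runs over all choices of one index from each block \(B_b\), \(b\in T\setminus b^*\). By (1), each determinant in the sum in (4) is at most \(MZ\).

Since \(\lambda_{b^*}\in[1/3,2/3]\), inequality (3) puts \(y_{i^*}\) at distance at least \(d/3\) from every \(y_i\) in another block. Keeping only the terms that contain column \(i^*\), we obtain

\[
\det K[T,T]\ge d\,(d/3)^{|T|-1}Z/M\ge3(d/3)^kZ/M .
\]

The subtracted term in (4) is at most \(2(d/3)^kZ/M\), so (4) is positive. The theorem of Gale and Nikaidô now gives \(G_b(1,\dots,1)>G_b(0,\dots,0)\) for some \(b\). This proves (2). ∎

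**Markers.** An *arrangement* places markers on some of the cells, at most one per cell. Each marker has a sign, and the signs alternate from left to right. The *label* of an unmarked cell is the sign of the nearest marker on its left, or the opposite of the sign of the nearest marker on its right. When both markers exist, the two rules agree.

**Lemma 3 (Certificate).** *Take an arrangement of \(j\) markers on the cells \(-j,\dots,n\), where \(1\le j\le k\), and an unmarked cell \(a^*\). Let \(\xi,\zeta\in\Sigma\) be distinct. Suppose that at every significant unmarked cell other than \(a^*\), the sign of \(w\) is opposite to the label. Then \(a^*\) is significant, and the sign of \(w_{a^*}\) equals its label.*

**Proof.** Suppose not. Then we can give each cell a sign that agrees with \(w\) at the significant cells and is opposite to the label at all unmarked cells. Append an unmarked cell at each end of the row, and give it the sign opposite to its label.

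If two successive unmarked cells are separated by \(r\) markers, there are at most \(r+1\) sign changes between them. The number of changes has the parity of \(r\), so it is at most \(r\). The whole row therefore has at most \(j\) sign changes, contrary to Lemma 2. ∎

**4. THE ALGORITHM.** The algorithm maintains a point \(\zeta\in\Sigma\) and an arrangement. Unmarked cells rest near an end of their range, while each marked cell moves in the direction of its marker's sign. Markers only travel to the left, which limits the number of multiplicity patterns visited.

The markers are modeled on the switching points of the canonical representations in Markov's moment problem [12]. Huybrechs [7] follows canonical representations, adding one moment at a time, to compute Gaussian quadrature rules. Those problems are linear in an unknown measure. Here every zero has weight one, and the constraints need not be sums over the zeros.

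**The rules.** Fix \(0<\eta\le1\), and put \(\delta=\eta/(12n(n+1)M)\). The *target* of the cell \(-l\) is the interval \((-1)^lJ_l\), and its *range* is the target extended by \(\eta\) on both sides. The range of a gap cell is \([0,2]\). We write \([L_a,U_a]\) for the range of cell \(a\), and call \(L_a\) its \(-\) end and \(U_a\) its \(+\) end.

Initially only the gap cells are in play, \(\zeta_i=1-(n+1-i)\delta\), and there is a single marker, of sign \(-\), on cell \(0\).

To *shift* a marker is to move it one cell to the left. If that cell is marked, its marker is shifted too, and so on. A marker shifted out of the leftmost cell in play *exits*.

There are \(2k+3\) rounds. In round \(r\), let \(j=\min(r,k)\) and do the following.

1. (Only if \(r\le k\).) Let \(\sigma\) be the opposite of the sign of the leftmost marker. If \(h_{-j}(\zeta)\) lies more than \(\eta/2\) beyond its target in direction \(\sigma\), report that \(F\) is empty and stop. Otherwise bring the cell \(-j\) into play with a marker of sign \(\sigma\). For this round only, move the \(-\sigma\) end of its range to \(-\sigma(M+2)\).
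2. Put a new marker in an auxiliary position \(n+1\), with sign opposite to that of the rightmost marker, and shift it.
3. Move \(\zeta\), as described below, until some marked cell is within \(\delta\) of the end given by its marker's sign. (No motion may be needed.) Shift one such marker. Repeat this step until a marker exits.
4. (Only if \(r\le k\).) If \(h_{-j}(\zeta)\) lies more than \(\eta/2\) beyond its target in direction \(-\sigma\), report that \(F\) is empty and stop. Otherwise restore the range of the cell \(-j\).

In the rounds \(r>k\), whenever a \(+\) marker is shifted out of a gap cell \(i\), record the current point as \(\zeta^{(i)}\).

Just before step 2 there are \(j+1\) markers on \(j+n+1\) cells, so nothing exits in that step. There are \(j+2\) markers during step 3 and \(j+1\) at the end of the round. A cell that stays unmarked keeps its label, and a vacated cell is labeled with the sign of the marker that left it.

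In all, \(3k+4\) markers are used. Step 3 is therefore executed at most \((3k+4)(n+k+2)\) times.

**The motion.** Let \(i_0<\dots<i_q\) be the marked gap cells, and let \(\sigma_0\) be the sign of the marker on \(i_0\). Let \(E\) be the set of \(l\le j\) for which the cell \(-l\) is unmarked. Since there are \(j+2\) markers, \(q\ge1\) and \(|E|=q-1\). Define

\[
B_b=\{i_{b-1}+1,\dots,i_b\},\qquad K_{lb}=\sum_{i\in B_b}\frac{\partial\Phi_l}{\partial\xi_i}(\zeta)\qquad(1\le b\le q).
\]

Let \(W_b\) be the minor of \(K\) in the rows \(E\) and all columns but \(b\). We take \(W_1=1\) if \(q=1\), and \(W_0=W_{q+1}=0\). The motion is

\[
\frac{d\zeta_i}{d\tau}=\sigma_0(-1)^{b-1}W_b\quad(i\in B_b),\qquad \frac{d\zeta_i}{d\tau}=0\quad\text{for all other }i. \tag{5}
\]

Write \(c_a=dh_a/d\tau\). Unmarked gap cells have \(c_a=0\), and

\[
c_{i_b}=\sigma_0(-1)^b(W_b+W_{b+1}).
\]

By Laplace expansion, \(d\Phi_l/d\tau\) is \(\sigma_0\) times the determinant formed by placing row \(l\) of \(K\) above the rows \(E\). This vanishes for \(l\in E\). If \(l\le j\) is the \(s\)th smallest index outside \(E\), then \(l-s\) elements of \(E\) precede it, and

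\[
c_{-l}=\sigma_0(-1)^s\det K[E\cup l,\,\{1,\dots,q\}].
\]

Every nonempty minor of \(K\) is a sum of minors (1), so it is positive while the gaps are positive. Thus (5) fixes every unmarked cell in play and moves every marked cell in the direction of its marker's sign.

**Lemma 4 (Cost of the Motion).** *The motion (5) can be discretized so that the algorithm terminates and the following always hold:*

*(a) the value of each cell in play lies in its range, at distance at least \(\delta/4\) from both ends;*

*(b) the value of each unmarked cell in play is within \(2\delta\) of the end given by its label.*

*For rational data, the total time is polynomial in \(S\) and \(\log(1/\eta)\).*

**Proof.** Each \(\zeta_i\), and each difference \(\zeta_{i'}-\zeta_i\) with \(i<i'\), is a sum of gaps. Hence each minor (1) is a quotient of polynomials in the gaps with nonnegative coefficients and degree at most \(D+k^2\).

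Put \(\theta=1/(16(D+k^2))\), and perturb each gap \(g_i\) by a complex number of modulus at most \(\theta g_i\). Every such polynomial then changes by a relative amount of at most \(e^{1/16}-1<0.07\). It follows that, on this polydisc, the rate \(c_a\) of each marked cell is holomorphic and changes by a relative amount of at most \(1/4\).

Let \(\rho_a\) be the distance from \(h_a(\zeta)\) to the nearer end of its range, so that \(\rho_i=g_i\) for a gap cell. We use the time step

\[
\tau_0=\frac\theta4\,\min_{a\text{ marked}}\frac{\rho_a}{|c_a|}.
\]

For complex \(|\tau|\le2\tau_0\), the Picard iterates for (5) change each gap by at most \(\frac58\theta g_i\). The solution is therefore holomorphic in this disc and satisfies \(|\zeta_i(\tau)-\zeta_i(0)|\le\theta\) there.

An *update* evaluates the Taylor polynomial of degree \(N\) of the solution at \(\tau_0\) and rounds each coordinate to the nearest multiple of \(2^{-N}\). By Cauchy's estimates, the result is within \(2^{-N}\) of \(\zeta(\tau_0)\) in each coordinate. The error in each cell is then at most \(\mu=2nM2^{-N}\). Step 3 tests its stopping condition before every update.

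Let

\[
T=(3k+4)(n+k+2)\left\lceil 32(k+2)\theta^{-1}\log(20M/\delta)\right\rceil ,
\]

and choose the least \(N\) for which \(\mu\le\delta\theta/(128(k+2)(T+1))\). The errors of the first \(T+1\) updates then total less than \(\delta/8\) in each cell.

We verify (a) and (b) by induction over these updates. An exact step moves a marked cell by at most \(\rho_a/2\). It moves the cell toward an end only if the distance to that end exceeds \(\delta\), and so it leaves a distance greater than \(\delta/2\). When a cell enters play or an end is restored, the distances concerned are at least \(\delta\). This gives (a). A cell is within \(\delta\) of the proper end when it becomes unmarked, and while unmarked it changes only through the errors. This gives (b).

To count the updates within one execution of step 3, consider

\[
\Psi=\sum_{a\text{ marked}}\sigma_a\log\frac{h_a-L_a}{U_a-h_a},
\]

where \(\sigma_a\) is the sign of the marker on \(a\). Ranges have length at most \(5M\), so (a) gives \(|\Psi|\le(k+2)\log(20M/\delta)\).

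An exact step increases every term of \(\Psi\). The cell that determines \(\tau_0\) moves by at least \(3\theta\rho_a/16\) while staying within \(3\rho_a/2\) of an end, so its term increases by at least \(\theta/8\). The errors change \(\Psi\) by at most \(8(k+2)\mu/\delta\le\theta/16\). Each update thus increases \(\Psi\) by at least \(\theta/16\). Hence the whole algorithm makes at most \(T\) updates.

Finally, \(T\) and \(N\) are polynomial in \(S\) and \(\log(1/\eta)\), so it remains to bound the cost of one update. The right sides of (5) are quotients of integer polynomials, with a common denominator \(Q\) that has no zero in \([0,1]^n\). Their degrees, and the logarithms of the sums of the absolute values of their coefficients, are polynomial in \(S\). By repeated differentiation, \(d^m\zeta_i/d\tau^m\) is such a quotient with denominator \(Q^{2m-1}\), and with both bounds polynomial in \(S\) and \(m\). The Taylor coefficients at the current rational point therefore have polynomial bit length.

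We compute these coefficients successively. Substitute the part of the series already known into the formulas for the Jacobian in Lemma 1, using truncated power series. Each \(W_b\) is then the determinant of a matrix of univariate rational polynomials, which is found in polynomial time by interpolation. Equation (5) gives the next coefficient. ∎

**Lemma 5 (Output).** *If \(F\ne\emptyset\), the algorithm does not report that \(F\) is empty. If it makes no such report, then it records an \(\eta\)-feasible point \(\zeta^{(i)}\) for every \(0\le i\le n\), with the following properties.*

*(a) There is an arrangement of \(k\) markers on \(-k,\dots,n\) in which cell \(i\) is unmarked with label \(-\), and the value at \(\zeta^{(i)}\) of every other unmarked cell is within \(2\delta\) of the end given by its label.*

*(b) Every \(\xi\in F\) satisfies \(\xi_i\ge\zeta^{(i)}_i-\eta\) and \(\xi_{i+1}\le\zeta^{(i)}_{i+1}+\eta\).*

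**Proof.** Given \(\xi\in F\), put \(\xi'=(1-s)\xi+se\), where \(e_i=i/(n+1)\) and \(s=3(n+1)\delta\). All gaps of \(\xi'\) are at least \(3\delta\), and \(\xi'\) is \(\eta/4\)-feasible. Every cell value at \(\xi'\) thus lies in its range, at distance at least \(3\delta\) from both ends.

Compare \(\xi'\) with the current point \(\zeta\). At an unmarked cell that is within \(2\delta\) of the end given by its label, \(w\) is nonzero and its sign is opposite to the label. Each application of Lemma 3 below has \(n\) such cells. In particular, \(\xi'\ne\zeta\).

In step 1, apply Lemma 3 to the \(j\) existing markers and \(a^*=-j\), whose label is \(\sigma\). It gives \(\sigma(h_{-j}(\xi')-h_{-j}(\zeta))>0\), so no report is made.

In step 4, a report is possible only if the cell \(-j\) is marked, since otherwise it is near its \(\sigma\) end. Its marker then has sign \(-\sigma\). Removing this marker leaves \(j\) markers, gives the cell the label \(-\sigma\), and changes no other label. Lemma 3 gives \(-\sigma(h_{-j}(\xi')-h_{-j}(\zeta))>0\), so again no report is made.

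Now suppose that all rounds are completed. After round \(k\) there are \(k+1\) markers, and markers never pass one another. Those inserted in rounds \(k+1\) and \(k+2\) therefore exit in rounds \(2k+2\) and \(2k+3\). One of them has sign \(+\), and it is shifted out of every cell. So every \(\zeta^{(i)}\) is recorded, and it is \(\eta\)-feasible by Lemma 4(a).

A gap is never within \(\delta\) of \(2\). Hence the \(+\) marker leaves cell \(i\) only because a \(-\) marker enters it. Delete these two markers. Leave the markers to their left where they were before the shift, and put those to their right where they are after it.

This is an arrangement of \(k\) markers in which cell \(i\) has label \(-\). The cells that were unmarked before the shift keep their labels. The only other unmarked cell, if there is one, is the cell where the shift began in step 3. It is labeled with the sign of the marker that left it and is within \(\delta\) of that end. This proves (a).

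By Lemma 3, cell \(i\) is significant for the pair \(\xi',\zeta^{(i)}\), and \(w_i<0\). Thus \(v_iv_{i+1}\le0\) and \(v_{i+1}<v_i\), which means that \(v_i\ge0\ge v_{i+1}\). Since \(\xi'\) is within \(\eta\) of \(\xi\) in each coordinate, (b) follows. ∎

**5. ENCLOSURE THEOREMS.** When the first \(k\) power sums are prescribed exactly, the two polynomials that extremize the next power sum are understood through the work of Arnold [2], Kostov [11], and Meguerditchian [14]; see also [13]. If integer multiplicities are relaxed to arbitrary nonnegative weights, bounds at interior points are given by the Chebyshev–Markov–Stieltjes inequalities [9]. Our first theorem is a counterpart of those inequalities that keeps the multiplicities integral.

**Theorem 1 (Simultaneous Extremal Polynomials).** *Suppose that the data are of one of the four kinds in section 2 and that \(F\ne\emptyset\). For each \(0\le i\le n\) there is a unique \(\xi^{(i)}\in F\) such that*

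\[
\xi^{(i)}_i\le\xi_i\le\xi_{i+1}\le\xi^{(i)}_{i+1}\qquad\text{for all }\xi\in F. \tag{6}
\]

*The corresponding polynomial has at most \(k\) distinct zeros in \((0,1)\).*

**Proof.** Fix \(i\). Run the algorithm for a sequence \(\eta\to0\) along which \(\zeta^{(i)}\) converges and the arrangement in Lemma 5(a) is constant. The limit \(\xi^{(i)}\) belongs to \(F\).

At \(\xi^{(i)}\), each unmarked constraint cell is exactly at the end of its target given by its label. Each unmarked gap cell other than \(i\) has label \(-\) and value \(0\). So at most \(k+1\) gaps are nonzero, which proves the last assertion.

Let \(\xi\in\Sigma\) be at distance \(d>0\) from \(\xi^{(i)}\) in the maximum norm, and suppose that \(\xi\) is \(\eta'\)-feasible for some \(\eta'<\kappa(d)\). An unmarked constraint cell cannot then change by as much as \(\kappa(d)\) in the direction of its label, and a gap that is zero cannot decrease. Lemma 3 therefore applies to the pair \(\xi,\xi^{(i)}\) and gives

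\[
\xi_i\ge\xi^{(i)}_i,\qquad \xi_{i+1}\le\xi^{(i)}_{i+1},\qquad\text{with at least one inequality strict.} \tag{7}
\]

Taking \(\eta'=0\) proves (6) and uniqueness. ∎

For example, prescribe the mean \(m\) and the standard deviation \(s\) of the zeros, and let the interval be large enough. For \(0<i<n\), the extremal polynomial has \(i\) zeros at \(m-s\sqrt{(n-i)/i}\) and \(n-i\) zeros at \(m+s\sqrt{i/(n-i)}\). In this case (6) gives the classical trace bounds for eigenvalues (see [18]).

We turn to computation. For \(k\) exact consecutive power sums, Riener, Schabert, and Vu [17, Theorem 3.5] compute the minimizer of the next power sum as an exact algebraic point. They try \(\binom{n-\lceil k/2\rceil-1}{\lfloor k/2\rfloor-1}\) multiplicity patterns, at a cost of \(k^{O(k)}\) each. Our algorithm visits \(O(k(n+k))\) arrangements and works to a prescribed accuracy.

**Theorem 2 (Polynomial Time).** *Given rational data of one of the four kinds in section 2 and \(0<\varepsilon\le1\), a deterministic algorithm running in time polynomial in \(S\) and \(\log(1/\varepsilon)\) either reports correctly that \(F\) is empty or returns \(\varepsilon\)-feasible rational points \(\zeta^{(0)},\dots,\zeta^{(n)}\). If \(F\ne\emptyset\), then for \(1\le i\le n\),*

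\[
\Bigl|\zeta^{(i)}_i-\min_{\xi\in F}\xi_i\Bigr|\le\varepsilon,\qquad \Bigl|\zeta^{(i-1)}_i-\max_{\xi\in F}\xi_i\Bigr|\le\varepsilon .
\]

**Proof.** Run the algorithm with \(\eta=\kappa(\varepsilon)/2\le\varepsilon\). Since \(\log(1/\eta)\) is polynomial in \(S\) and \(\log(1/\varepsilon)\), Lemmas 4 and 5 give the first assertion.

Let \(F\ne\emptyset\) and \(0\le i\le n\). By Theorem 1, it suffices to show that coordinates \(i\) and \(i+1\) of \(\zeta^{(i)}\) are within \(\varepsilon\) of those of \(\xi^{(i)}\). Let \(d\) be the distance between these points in the maximum norm. If \(d\le\varepsilon\), there is nothing to prove.

If \(d>\varepsilon\), then \(\eta<\kappa(d)\), so (7) holds for \(\xi=\zeta^{(i)}\). Lemma 5(b), applied to \(\xi=\xi^{(i)}\), gives the reverse inequalities up to \(\eta\). ∎

**Zerofinders.** Generalizations of Laguerre's method to more data go back at least to Foster [4]. For data of our four kinds, Theorem 2 supplies the optimal one. The step to \(\zeta^{(1)}_1-\varepsilon\) never passes the smallest zero, and it is within \(2\varepsilon\) of the longest step with that guarantee. The same run encloses every inner zero.

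The improved Newton method of [15] uses data of the second kind with exponents \(\pm1\), and these data already confine the zeros to a compact interval to the right of \(\bar x\). The discrete Laguerre problem, with an upper bound on the zeros added, is of the third kind with \(k=2\).

Similarly, \(k\ge2\) exact coefficients following the leading one confine the zeros to a bounded interval. Anari, Oveis Gharan, Saberi, and Srivastava [1] studied how well such coefficients determine the largest zero in the worst case. Theorem 2 computes the best possible bounds for each individual instance.

**Nearest real-rooted polynomials.** Let \(\mathcal P_n\) consist of \(0\) and the polynomials of degree at most \(n\) with nonnegative coefficients and only real zeros. Their coefficient lists are the finite Pólya frequency sequences. Hitz, Kaltofen, and Lakshman [6] showed how to compute a nearest polynomial that has a real zero. Within \(\mathcal P_n\), we can require all zeros to be real.

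**Theorem 3 (Coefficient Intervals).** *Let compact intervals \(C_0,\dots,C_n\) with rational endpoints and \(0<\varepsilon\le1\) be given. In time polynomial in the input length and \(\log(1/\varepsilon)\), one can either report correctly that no \(\sum f_mx^m\in\mathcal P_n\) has \(f_m\in C_m\) for all \(m\), or find a member of \(\mathcal P_n\) whose coefficients are within \(\varepsilon\) of these intervals.*

*Consequently, given rational numbers \(a_m\) and \(u_m>0\), one can find within the same time bound a member of \(\mathcal P_n\) that minimizes \(\max_m u_m|f_m-a_m|\) up to an additive error \(\varepsilon\).*

**Proof.** We use an extra, distant zero to free the leading coefficient. Let \(\|f\|\) be the sum of the absolute values of the coefficients of \(f\), and put

\[
H=1+\sum_m\max_{c\in C_m}|c|,\qquad \nu=\frac{\varepsilon}{(n+1)(2n+5)H}.
\]

Suppose that \(f\in\mathcal P_n\) fits the intervals. Write \(f=f(1)\prod_{i=1}^n(1-\pi_i+\pi_ix)\) with \(0\le\pi_i\le1\). Replace \(f(1)\) by \(\max(f(1),\nu)\), and replace each \(\pi_i\) by the nearest point of \([\nu,1-\nu]\). The result is \(c\prod_{i\le n}(x+t_i)\), with \(\nu^{n+1}\le c\le H\) and \(\nu\le t_i\le1/\nu\). Multiplying by \(1+x/t_{n+1}\), where \(t_{n+1}=c/\nu^{n+2}\), gives

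\[
\tilde f(x)=\nu^{n+2}\prod_{i=1}^{n+1}(x+t_i),\qquad \nu\le t_i\le H/\nu^{n+2}, \tag{8}
\]

with \(\|\tilde f-f\|\le(2n+2)\nu H\).

Up to known factors, the coefficients of \(x^0,\dots,x^n\) in (8) are the Taylor coefficients at \(0\) of \(\prod(x-t_i)\). They are data of the first kind. Apply Theorem 2 to them, with each \(C_m\) widened by \((2n+2)\nu H\) and with tolerance \(\nu\). A report of emptiness is then correct for the original problem.

Otherwise we obtain a polynomial \(\tilde f\) of the form (8) whose first \(n+1\) coefficients are within \((2n+3)\nu H\) of the intervals. In particular, \(\tilde f(1)\le2H\). Let \(t=\max_i t_i\) and \(f=t\tilde f/(x+t)\in\mathcal P_n\). Then

\[
\|\tilde f-f\|=\frac{\tilde f(1)}{1+t}\le\min\Bigl\{\frac{2H}{1+t},\ \nu^{n+2}(1+t)^n\Bigr\}\le2\nu H,
\]

where the first bound is used if \(1+t\ge1/\nu\) and the second otherwise. So \(f\) fits the intervals to within \((2n+5)\nu H\le\varepsilon\).

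For the last assertion, bisect on \(r\in[0,\max_m u_m|a_m|]\), using the intervals \([a_m-r/u_m,\,a_m+r/u_m]\) and the tolerance \(\min\{1,\varepsilon/(2\max_m u_m)\}\). The zero polynomial serves for the initial upper endpoint. Stop when the bracket has length at most \(\varepsilon/2\). ∎

**Data taken among the zeros.** The assumption on the position of the data cannot simply be dropped.

**Theorem 4 (Interior Point).** *Allow the point \(z\) in data of the second kind to be the midpoint of the interval. Unless \(\mathrm P=\mathrm{NP}\), no algorithm running in time polynomial in \(S\) and \(\log(1/\varepsilon)\) can always either report correctly that \(F\) is empty or return an \(\varepsilon\)-feasible point.*

**Proof.** Deciding whether positive integers \(c_1,\dots,c_n\) admit signs with \(\sum\pm c_i=0\) is NP-complete [10]. Let \(C=\max_i c_i\). Use the interval \([-1,1]\), the point \(z=0\), and the constraints

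\[
\sum_i\xi_i=0,\qquad \sum_i\xi_i^{2m}=\sum_i(c_i/C)^{2m}\quad(1\le m\le n).
\]

If suitable signs exist, then \(F\ne\emptyset\).

Conversely, let \(\xi\) be \(\varepsilon\)-feasible. By Newton's identities, corresponding coefficients of \(\prod(x-\xi_i^2)\) and \(\prod(x-c_i^2/C^2)\) differ by at most \(\varepsilon'=(2n+2)^n\varepsilon\). For monic polynomials of degree \(n\) with zeros in \([0,1]\), Ostrowski's perturbation theorem [16, Appendix A] then matches the zeros to within \(8n^2(\varepsilon')^{1/n}\).

We can thus choose \(\varepsilon<1/(2C)\), with \(\log(1/\varepsilon)\) polynomial in \(n\) and \(\log C\), so that after reordering each \(\xi_i\) is within \(1/(2nC)\) of \(\pm c_i/C\). The corresponding integer \(\sum\pm c_i\) has absolute value less than \(1\), so it is zero. The algorithm would therefore return a point exactly when suitable signs exist. ∎

**6. CONCLUSION.** For four kinds of exact or interval data, taken to the left of a bounded interval containing the zeros, the optimization framework remains tractable for any number of constraints. When the data are consistent, at most \(n+1\) polynomials attain the sharp bounds on all \(n\) zeros, and one run of the algorithm computes those bounds to any prescribed accuracy in polynomial time. The same algorithm solves the maximum-norm nearness problem for real-rooted polynomials with nonnegative coefficients.

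We have not tried to optimize the exponent in the running time, and we make no claim about practical speed. Two questions remain open. One is whether the consistency of the data can be decided exactly in polynomial time. The other is whether, for moment data, the dependence on \(n\) can be reduced to a polynomial in \(\log n\).

**REFERENCES**

1. N. Anari, S. Oveis Gharan, A. Saberi, and N. Srivastava, Approximating the largest root and applications to interlacing families, arXiv:1704.03892.
2. V. I. Arnold, Hyperbolic polynomials and Vandermonde mappings, *Funct. Anal. Appl.* **20** (1986) 125–127.
3. C. W. Borchardt, Bestimmung der symmetrischen Verbindungen vermittelst ihrer erzeugenden Function, *J. Reine Angew. Math.* **53** (1857) 193–198.
4. L. V. Foster, Generalizations of Laguerre's method: Higher order methods, *SIAM J. Numer. Anal.* **18** (1981) 1004–1018.
5. D. Gale and H. Nikaidô, The Jacobian matrix and global univalence of mappings, *Math. Ann.* **159** (1965) 81–93.
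6. M. A. Hitz, E. Kaltofen, and Y. N. Lakshman, Efficient algorithms for computing the nearest polynomial with a real root and related problems, in *Proc. ISSAC 1999*, ACM, New York, 1999, 205–212.
7. D. Huybrechs, On the computation of Gaussian quadrature rules for Chebyshev sets of linearly independent functions, arXiv:1710.11244.
8. S. Karlin, *Total Positivity*, vol. 1, Stanford University Press, Stanford, 1968.
9. S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.
10. R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, New York, 1972, 85–103.
11. V. P. Kostov, On the geometric properties of Vandermonde's mapping and on the problem of moments, *Proc. Roy. Soc. Edinburgh Sect. A* **112** (1989) 203–211.
12. M. G. Krein and A. A. Nudelman, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence, 1977.
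13. A. Lien and R. Schabert, Shellable slices of hyperbolic polynomials and the degree principle, arXiv:2402.05702.
14. I. Meguerditchian, A theorem on the escape from the space of hyperbolic polynomials, *Math. Z.* **211** (1992) 449–460.
15. A. Melman and B. Gragg, An optimization framework for polynomial zerofinders, *Amer. Math. Monthly* **113** (2006) 794–804.
16. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, New York, 1966.
17. C. Riener, R. Schabert, and T. X. Vu, Connectivity in symmetric semi-algebraic sets, in *Proc. ISSAC 2024*, ACM, New York, 2024; arXiv:2404.09749.
18. H. Wolkowicz and G. P. H. Styan, Bounds for eigenvalues using traces, *Linear Algebra Appl.* **29** (1980) 471–506.
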